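\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\newcommand\cost{\text{\upshape Cost}}
\newcommand\OPT{\text{\upshape OPT}}
\newcommand\Orth{\R_{\geqslant0}}
\newcommand\nablaS{\nabla\mkern-2mu S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The cost of convex and concave secret sharing surfaces in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy-like function is feasible for a secret sharing surface
$S\subseteq\R^n$ if each of its partial derivatives drops by at least one
across $S$. Its cost is its largest partial derivative at the origin. Csirmaz
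proved that the optimal cost is at least the largest ratio $R$ of two
coordinates of a normal of $S$, with equality for strictly convex and strictly
concave plane curves. He asked for the optimal cost of convex and concave
surfaces in higher dimensions.

We show that equality can fail for these surfaces in every dimension $n\ge3$.
For each $R>1$, among smooth strictly convex (or strictly concave) surfaces with
ratio at most $R$, the supremum of the optimal costs is at least
$R(1+\frac12\ln R)^{\lfloor n/2\rfloor-1}$. For odd $n$ this bound gains a
further factor $2R/(R+1)$. In the other direction, every convex or concave
surface of ratio $R$ has a feasible function of cost at most
$C_nR(1+\ln R)^{n-2}$, where $C_n$ depends on the dimension only, and not on
the curvature. The construction rests on a decomposition of Lipschitz convex
functions.

Both bounds, the upper one with a larger constant, carry over to the Shannon
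bound of $n$-partite access structures defined by a conjunction, or by a
disjunction, of weighted threshold conditions with weights in $[1,R]$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Entropy-like functions describe multipartite secret sharing schemes when the
groups of participants are very large. They were introduced by Csirmaz
\cite{C}, building on joint work with Mat\'u\v s and Padr\'o \cite{CMP}, and
they belong to the continuous submodular functions with diminishing returns
studied in optimization \cite{bach,bian}. With $n$ groups, a coalition becomes a
point of the non-negative orthant of $\R^n$, and a surface $S$ separates the
qualified points from the unqualified ones. The least cost $\OPT(S)$ of a
function feasible for $S$ is the continuous counterpart of the Shannon bound,
the best lower bound on the share size that follows from the basic entropy
inequalities. In the discrete setting this bound has been computed for several
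bipartite families \cite{FMPV,CMP}. For unrestricted structures on $N$
participants its largest value has order $N$, by the upper bound in \cite{C97}
and a recent construction of Williamson \cite{W}.

Let $R(S)$ be the largest ratio of two coordinates of a normal of $S$. The main
result of \cite{C} is $\OPT(S)\ge R(S)$. Equality is proved there for
hyperplanes, and for strictly convex and strictly concave curves in the plane.
Problem 5 of \cite{C} asks for the optimal cost of convex and concave surfaces in
dimension greater than two. Problems 1 and 2 ask whether a feasible function,
and one of finite cost, always exists. Problem 3 asks for a surface with
$\OPT(S)>R(S)$. We know of no later published work on these questions.

This paper determines the cost of every convex or concave surface up to a
factor polylogarithmic in $R(S)$, and shows that for $n\ge4$ such a factor is
unavoidable. Let $W_n(R)$ be the supremum of $\OPT(S)$ over the convex surfaces
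in $\R^n$ with $R(S)\le R$, or over the concave ones. In both cases, for $n\ge3$
and $R>1$,
$$
 \big(1+\tfrac12\ln R\big)^{\lfloor n/2\rfloor-1}\le \frac{W_n(R)}{R}
 \le C_n(1+\ln R)^{n-2}.
$$
For odd $n$ the left side can be multiplied by $2R/(R+1)$. Thus the planar
equality fails already in dimension three, it fails by an unbounded factor from
dimension four on, and for every fixed $R>1$ the worst cost grows at least
exponentially with $n$. This solves Problem 3. The upper bound solves Problems 1
and 2 for convex and concave surfaces. The exact exponent of the logarithm
remains open.

Section \ref{sec:def} collects the definitions. The lower bound is proved in
Section \ref{sec:lower}. We exhibit a cone in $\R^3$ at whose vertex the drop of
a derivative must be $1+\frac12\ln R$ times its drop along the sides, and show
that these factors multiply when such cones are combined. The basic
inequality extends the four-point argument of \cite[Theorem 7]{C} by summing
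many drops along a chain, an idea which goes back to \cite{C97}.

The upper bound takes Sections \ref{sec:atoms} and \ref{sec:upper}. A standard
way to make a function submodular is to add a sufficiently submodular one. Used
directly, it gives a cost that grows with the curvature of $S$. To avoid this we
prove that Lipschitz convex functions are limits of bounded combinations of
functions $g$ for which $|\nabla g|$ and $|g|\,|\nabla^2g|$ are bounded. The
error caused by each such $g$ can be repaired at bounded cost, however large its
second derivatives are. Section \ref{sec:discrete} transfers both bounds to
finite access structures, and Section \ref{sec:conclusion} lists the remaining
problems.

\section{Surfaces and DR functions}\label{sec:def}

Vectors are ordered coordinatewise, $e_i$ is the $i$-th unit vector, and
$\one=(1,\dots,1)$. The left and right partial derivatives of $f$ are $f_i^-$
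and $f_i^+$, and the \emph{drop} of $f$ at $x$ in direction $i$ is
$$
   \Delta_if(x)=f_i^-(x)-f_i^+(x).
$$
The first definition is from \cite{C}.

\begin{definition}
A function $f$ on $\Orth^n$ is \emph{entropy-like} (EL) if $f(0)=0$, $f$ is
non-decreasing and submodular, and $f(x+\eta e_i)-f(x)$ is non-increasing in
$x_i$ for all $i$ and $\eta>0$. Its cost is $\cost(f)=\max_if_i^+(0)$.

An \emph{s-surface} is a compact smooth hypersurface $S\subseteq\Orth^n$ which
misses the origin, and whose outward normal $\nablaS(x)$ has positive
coordinates everywhere. Points of $S$ with all coordinates positive are
\emph{inner}. An EL function is \emph{feasible} for $S$ if $\Delta_if(x)\ge1$
for all $i$ and all inner points $x$. The infimum of the costs of feasible
functions is $\OPT(S)$.
\end{definition}

\begin{definition}
The \emph{ratio} $R(S)$ is the supremum of $\nablaS_j(x)/\nablaS_i(x)$ over all
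$i,j$ and all inner points $x$. The surface is \emph{convex} if
$\nablaS(x)\cdot(x'-x)\ge0$ for all inner points $x,x'$, and \emph{concave} if
the reverse inequality always holds. It is \emph{strictly} so if equality forces
$x=x'$.
\end{definition}

It is convenient to leave the orthant. Call $f$ a \emph{DR function} if it is a
Lipschitz function on an open box, possibly unbounded, and each increment
$f(x+\eta e_i)-f(x)$, $\eta>0$, is non-increasing in every coordinate of $x$. It
has \emph{slopes in $[0,M]$} if these increments lie in $[0,M\eta]$. A Lipschitz
$C^2$ function is DR if all its second partial derivatives are non-positive.

\begin{claim}\label{claim:basic}
\begin{itemize}
\item[\upshape(a)] An EL function of cost at most $M$ is DR on the open orthant,
with slopes in $[0,M]$. If $f$ is DR on $\R^n$ with slopes in $[0,M]$, then
$f-f(0)$ is EL on $\Orth^n$ with cost at most $M$.
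\item[\upshape(b)] For a DR function, $f_i^-\ge f_i^+$ exist and are
non-increasing, and $f_i^+(z)\to f_i^+(x)$ as $z\to x$ with $z\ge x$.
\item[\upshape(c)] If $f$ is DR, then so is $f(c-x)$, and its drops at $x$ are
the drops of $f$ at $c-x$.
\item[\upshape(d)] Let $f^k$ be DR functions on one box, with slopes in $[0,M]$
and bounded at one point. A subsequence converges locally uniformly to a DR
function $f$ with slopes in $[0,M]$. Along it,
$\Delta_if(x)\ge\limsup_k\Delta_if^k(x^k)$ whenever $x^k\to x$.
\end{itemize}
\end{claim}
\begin{proof}
(a) Changing one coordinate at a time shows that submodularity is equivalent to
the increments in direction $i$ being non-increasing in the other coordinates.
So the increments of an EL function are largest at the origin, and
$f(\eta e_i)\le mf(\eta e_i/m)\to\eta f_i^+(0)$ as $m\to\infty$. The converse
follows from the same equivalence.

(b) The function is concave along each coordinate, and its difference quotients
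are non-increasing in $x$. Being a supremum of continuous difference quotients,
$f_i^+$ is lower semicontinuous. Together with monotonicity this gives the limit.

(c) This is immediate from the definition.

(d) The subsequence exists by the Arzel\`a--Ascoli theorem. By concavity the
quotient
\begin{equation}\label{eq:quot}
  \big(2f(x)-f(x+\eta e_i)-f(x-\eta e_i)\big)/\eta
\end{equation}
decreases to $\Delta_if(x)$ as $\eta\to+0$, and likewise for $f^k$. Fix $\eta$,
let $k\to\infty$, and then let $\eta\to+0$.
\end{proof}

\section{The lower bound}\label{sec:lower}

The next lemma collects drops in direction $j$ near a point into a drop in
direction $i$ at the point itself.

\begin{lemma}\label{lemma:collect}
Let $f$ be DR near $x$, let $i\ne j$ and $0<Y\le K$, and let $J\ge0$ be
measurable on $(0,Y)$. Suppose that for all small $t>0$ and almost all
$s\in(0,Y)$ there is a point $P$ with
$$
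  x-te_i+tse_j\le P\le x+Kt\one,\qquad \Delta_jf(P)\ge J(s).
$$
Then $\Delta_if(x)\ge\int_0^YJ(s)\,ds$.
\end{lemma}
\begin{proof}
Put $z=x+Kt\one$ and
\begin{align*}
 D={}&f(x-te_i+tYe_j)-f(x-te_i)\\
   &-f(x+tYe_j)+f(x).
\end{align*}
By Claim \ref{claim:basic}(b), for almost all $s$,
$$
  f_j^-(x-te_i+tse_j)\ge f_j^-(P)\ge J(s)+f_j^+(z),
$$
while $f_j^+(x+tse_j)\le f_j^+(x)$. Integrating in direction $j$ gives
$$
  D/t\ge\int_0^YJ(s)\,ds-Y\big(f_j^+(x)-f_j^+(z)\big).
$$
Grouping the terms of $D$ in direction $i$ instead gives
$$
  D/t\le\big(f(x)-f(x-te_i)\big)/t-f_i^+(z).
$$
As $t\to+0$, the two right hand sides tend to $\int J$ and $\Delta_if(x)$.
\end{proof}

\begin{lemma}\label{lemma:curve}
Let $f$ be DR near $x$. Consider a curve through $x$ in the plane
$x+\R e_i+\R e_j$, which is $C^1$ near $x$ and has normal $a_ie_i+a_je_j$ at
$x$, with $a_i,a_j>0$. If $\Delta_jf\ge J$ on the curve near $x$, where $J\ge0$
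is a constant, then $\Delta_if(x)\ge Ja_i/a_j$.
\end{lemma}
\begin{proof}
The curve contains a point $P=x-te_i+(a_i/a_j+o(1))te_j$. Use it in Lemma
\ref{lemma:collect} for every $s$, with any $Y<a_i/a_j$.
\end{proof}

Fix $R>1$. The examples are assembled from two concave, positively homogeneous
functions on $\R^2$:
\begin{align*}
 \psi(y,y')&=\min\big\{by+y'/(Rb):\ 1/R\le b\le1\big\},\\
 \psi_0(w,w')&=\min\big\{w+w'/R,\ w/R+w'\big\}.
\end{align*}
Both are minima of linear functions with coefficients in $[1/R,1]$. In the open
positive quadrant each of them takes the value one on a curve $(s,s')$ with
$0<s<R$ and $0<s'<R$. For $\psi$, the minimizing $b$ is unique in this quadrant,
so $\psi$ is $C^1$ there and $\partial\psi/\partial y=b$. The curve and the
derivative along it are
$$
\begin{array}{lll}
 s'=R(1-s), & b(s)=1, & 0<s\le1/2,\\[2pt]
 s'=R/(4s), & b(s)=1/(2s), & 1/2\le s\le R/2,\\[2pt]
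 s'=1-s/R, & b(s)=1/R, & R/2\le s<R.
\end{array}
$$
For $\psi_0$ the derivative $b_0(s)=\partial\psi_0/\partial w$ along the curve
is $1$ for $s<R/(R+1)$, and $1/R$ for $s>R/(R+1)$. Consequently
\begin{equation}\label{eq:gain}
  \gamma:=\int_0^Rb=1+\tfrac12\ln R,\qquad \int_0^Rb_0=\frac{2R}{R+1}.
\end{equation}

Let $n\ge3$ and $p=\lfloor n/2\rfloor-1$. Name the coordinates of $\R^n$ as
$x_0$, then $p$ pairs $(y_l,y'_l)$, and then a last block, which is $w$ for even
$n$ and $(w,w')$ for odd $n$. Define
$$
 \Phi=x_0+\sum_{l=1}^p\psi(y_l,y'_l)+
 \begin{cases} w/R&\text{$n$ even},\\ \psi_0(w,w')&\text{$n$ odd},\end{cases}
$$
let $Z$ be the cone $\{\Phi=0\}$, and put
$$
 \Lambda_n(R)=\begin{cases} R\,\gamma^p&\text{$n$ even},\\[2pt]
   \dfrac{2R^2}{R+1}\,\gamma^p&\text{$n$ odd}.\end{cases}
$$
Observe that $\Lambda_n(R)>R$.

\begin{lemma}\label{lemma:cone}
Let $f$ be DR on a box containing the origin, and suppose that all drops of $f$
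are at least one at the points of $Z$ in the box. Then
$\Delta_{x_0}f(0)\ge\Lambda_n(R)$.
\end{lemma}
\begin{proof}
Only points of the box are considered. For $0\le l\le p$, let $Z_l$ be the set
of points of $Z$ where the last block and the pairs $l+1,\dots,p$ vanish. We
show by downward induction on $l$ that
\begin{equation}\label{eq:induct}
  \Delta_{x_0}f\ge\Lambda_n(R)\,\gamma^{-l}\quad\text{on }Z_l.
\end{equation}
Since $Z_0=\{0\}$, this proves the lemma.

Let $x\in Z_p$. If $n$ is even, $Z$ contains the line through $x$ with normal
$(1,1/R)$ in the $(x_0,w)$ plane. Lemma \ref{lemma:curve} gives
$\Delta_{x_0}f(x)\ge R$, as required. If $n$ is odd, $Z$ contains the points
$$
   P=x+t(-e_{x_0}+se_w+s'e_{w'}),\qquad\psi_0(s,s')=1.
$$
For $s<R/(R+1)$, the section of $Z$ by the $(w,w')$ plane through $P$ is locally
a line with normal $(1,1/R)$, so $\Delta_wf(P)\ge R$ by Lemma \ref{lemma:curve}.
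For larger $s$ we have $\Delta_wf(P)\ge1$ by assumption. In both cases
$\Delta_wf(P)\ge Rb_0(s)$. Lemma \ref{lemma:collect} with $Y=K=R$ and
(\ref{eq:gain}) give $\Delta_{x_0}f(x)\ge2R^2/(R+1)$. This is (\ref{eq:induct})
for $l=p$.

Suppose now that $l\ge1$ and $\Delta_{x_0}f\ge J$ on $Z_l$. Let $x\in Z_{l-1}$.
By homogeneity $Z_l$ contains the points
$$
   P=x+t(-e_{x_0}+se_{y_l}+s'e_{y'_l}),\qquad\psi(s,s')=1,
$$
where $0<s<R$. The section of $Z_l$ by the $(x_0,y_l)$ plane through $P$ is
locally a $C^1$ curve, with normal $(1,b(s))$ at $P$. Hence
$\Delta_{y_l}f(P)\ge Jb(s)$ by Lemma \ref{lemma:curve}. Lemma
\ref{lemma:collect} and (\ref{eq:gain}) give $\Delta_{x_0}f(x)\ge J\gamma$,
which completes the induction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $R>1$ and $M<\Lambda_n(R)$. There is a strictly convex $C^\infty$
s-surface $S\subseteq\Orth^n$, and also a strictly concave one, with $R(S)\le R$
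and $\OPT(S)\ge M$.
\end{theorem}
\begin{proof}
Write $\Phi=x_0+\Psi(u)$ with $u\in\R^{n-1}$. Choose a smooth function $\theta$
on $\R$ with $1/R<\theta'<1$ and $\theta''<0$. Let $\Psi*\rho_\delta$ be a
mollification of $\Psi$ at scale $\delta$, and put
$$
 \Phi_\delta=x_0+(1-\delta)(\Psi*\rho_\delta)(u)+\delta\sum_i\theta(u_i).
$$
This function is smooth and strictly concave in $u$. Its partial derivatives lie
in $[1/R,1]$, and $\Phi_\delta\to\Phi$ locally uniformly as $\delta\to+0$. Set
$$
   S_\delta^\pm=\{x\in\Orth^n:\ \Phi_\delta(\pm(x-\one))=0\}.
$$
The lower bound on the derivatives makes these sets compact. They miss the
origin for small $\delta$, as $\Phi(-\one)<0<\Phi(\one)$. So they are
s-surfaces of ratio at most $R$, with $S_\delta^+$ strictly convex and
$S_\delta^-$ strictly concave.

Fix the sign, and suppose that each $S_\delta^\pm$ has a feasible function of
cost less than $M$. Claim \ref{claim:basic}(a) and (d) give a DR function $f$ on
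the open orthant with slopes in $[0,M]$. Every positive point of $\one\pm Z$ is
a limit of inner points of $S_\delta^\pm$, so all drops of $f$ there are at
least one. Lemma \ref{lemma:cone}, applied to $f(\one\pm x)$, yields a drop of
at least $\Lambda_n(R)$ at $\one$. But no drop of $f$ exceeds $M$.
\end{proof}

\begin{remark}
For $n=3$ the cone is the boundary of the intersection of just two half-spaces,
with normals $(R,R,1)$ and $(R,1,R)$. As $R\to\infty$, rounding off its edge
gives surfaces whose cost is at least $2-o(1)$ times the bound of \cite{C}.
\end{remark}

\section{A decomposition of convex functions}\label{sec:atoms}

In this section functions are defined on $\R^k$, limits are locally uniform, and
$C$ denotes constants depending on $k$ only. The Hessian is measured in the
operator norm.

\begin{definition}
An \emph{atom} is a $C^2$ function $g$ with bounded second derivatives such that
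$$
   |\nabla g|\le1\quad\text{and}\quad|g|\cdot|\nabla^2g|\le1
$$
everywhere.
\end{definition}

Constants are atoms, and so are linear functions with gradient of length at most
one. The functions $\sqrt{|y|^2+\delta^2}$ show that the Hessians of atoms have
no common bound. If $g$ is an atom then so is $-g$, and a finite sum of atoms
with disjoint supports is an atom.

Let $\mathcal C_k$ be the set of convex functions on $\R^k$ which are
$1$-Lipschitz in each coordinate. Our aim is to approximate its members by
combinations of atoms. To know in advance that the quantities in the proof are
finite, we temporarily allow a small error. Fix $0<\delta\le1$, and call atoms
and $\delta$-Lipschitz functions \emph{generators}. Let $\mathcal K$ be the
closed convex hull of the generators, and put
$$
   \|v\|=\inf\{A>0:\ v\in A\mathcal K\}.
$$
This is a seminorm on the Lipschitz functions. It vanishes on constants, its
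balls are closed under limits, and
$$
   \operatorname{Lip}(v)\le\|v\|\le\operatorname{Lip}(v)/\delta.
$$
An affine function has norm at most the length of its gradient. Adding a
variable on which $v$ does not depend does not increase the norm. The constants
below are independent of $\delta$.

\begin{lemma}\label{lemma:glue}
Let $u$ be continuous and vanish on the closed set $F$. Suppose that on each
open ball disjoint from $F$ it agrees with some function of norm at most $A$.
Then $\|u\|\le CA$.
\end{lemma}
\begin{proof}
We may assume $A=1$. If $F$ is empty, take larger and larger balls and pass to
the limit. Otherwise let $d(y)$ be the distance of $y$ from $F$. As $u$ is
$1$-Lipschitz on the open ball of radius $d(y)$ around $y$, we have $|u|\le d$.

We use a Whitney partition of unity \cite[Ch.~VI]{stein} in the following form.
There are balls $B_\nu$ with centers $y_\nu\notin F$ and radii
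$r_\nu=d(y_\nu)/4$, and smooth $\varphi_\nu\ge0$ with compact support in
$B_\nu$, such that $\sum\varphi_\nu=1$ is a locally finite sum off $F$, and
$$
   |\nabla\varphi_\nu|\le C/r_\nu,\qquad|\nabla^2\varphi_\nu|\le C/r_\nu^2.
$$
Moreover, the balls split into $C$ families of pairwise disjoint balls. (Take a
maximal system for which the balls of radii $r_\nu/10$ are disjoint. Those of
radii $r_\nu/2$ then cover the complement of $F$. Intersecting balls $B_\nu$
have comparable radii, so each meets at most $C$ others.)

Since $|u|\le d$, the partial sums of $\sum\varphi_\nu u$ converge to $u$. It is
therefore enough to bound the norm of a finite sum over disjoint balls. Let
$v_\nu\in\mathcal K$ agree with $u$ on $B_\nu$, so that
$$
  \varphi_\nu u=\varphi_\nu u(y_\nu)+\varphi_\nu\big(v_\nu-v_\nu(y_\nu)\big).
$$
As $|u(y_\nu)|\le4r_\nu$, the first term is $C$ times an atom supported in
$B_\nu$. Thus the sum of the first terms has norm at most $C$.

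For the second terms, approximate each $v_\nu$ by a convex combination of
generators, and view it as the expectation of a random generator $g_\nu$. By
convexity and closedness it suffices to bound the norm of
$\sum\varphi_\nu(g_\nu-g_\nu(y_\nu))$ for each choice of the generators.
Consider one term, and omit the index from $g$, $\varphi$ and $r$. There are
three cases.
\begin{itemize}
\item If $g$ is $\delta$-Lipschitz, the term is $C\delta$-Lipschitz.
\item If $g$ is an atom and $|g(y_\nu)|\ge2r$, then $|g|\ge r$ and
$|\nabla^2g|\le1/r$ on $B_\nu$. The term is bounded by $r$, its gradient by $C$,
and its Hessian by $C/r$. So it is $C$ times an atom.
\item If $g$ is an atom and $|g(y_\nu)|<2r$, then $|g|\le3r$ on $B_\nu$. Hence
$|\nabla(\varphi g)|\le C$, and on $B_\nu$
$$
  |\varphi g|\,|\nabla^2(\varphi g)|\le|g|\big(|\nabla^2g|+C/r\big)\le C.
$$
So both $\varphi g$ and $\varphi g(y_\nu)$ are $C$ times an atom.
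\end{itemize}
The balls are disjoint, so the whole sum is $C$ times the sum of two atoms and a
$\delta$-Lipschitz function.
\end{proof}

Applying the lemma to $u=|v|$ and $F=\{v=0\}$ gives $\||v|\|\le C\|v\|$. Since
$2\max(v,v')=v+v'+|v-v'|$, it follows that
\begin{equation}\label{eq:max}
   \|\max(v,v')\|\le C\big(\|v\|+\|v'\|\big).
\end{equation}

\begin{theorem}\label{thm:atoms}
For every $k$ there is a constant $A_k$ such that each $v\in\mathcal C_k$ is a
limit of finite sums $\sum\lambda_lg_l$, where the $g_l$ are atoms,
$\lambda_l\ge0$, and $\sum\lambda_l=A_k$.
\end{theorem}
\begin{proof}
Let $X_k=\sup\{\|v\|:v\in\mathcal C_k\}$, and $X_0=0$. We have
$X_k\le\sqrt k/\delta<\infty$. We prove by induction on $k$ that $X_k$ has a
bound $A_k$ independent of $\delta$. This is enough: replacing each
$\delta$-Lipschitz generator by the constant atom given by its value at the
origin changes an approximation at $y$ by at most $A_k\delta|y|$, and $\delta$
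is arbitrary.

By mollification it suffices to estimate $\|v\|$ for smooth $v\in\mathcal C_k$.
Let $N$ be a positive integer, to be chosen below. For $1\le j\le k$ and
integers $|r|\le N$ put
$$
   F_{j,r}=\{y:\ \partial_jv(y)=r/N\},
$$
and let $F$ be the union of these closed sets. For non-empty $F_{j,r}$, let
$v_{j,r}$ be the supremum of the affine functions tangent to $v$ at the points
of $F_{j,r}$. Then $v_{j,r}\le v$, with equality on $F_{j,r}$. All these tangents
have the same $j$-th coefficient. Hence $v_{j,r}$ is the sum of $ry_j/N$ and a
member of $\mathcal C_{k-1}$ in the other variables, and
$\|v_{j,r}\|\le1+X_{k-1}$.

Let $\bar v$ be the maximum of the $v_{j,r}$, or zero if $F$ is empty. Then
$\bar v=v$ on $F$. Repeated use of (\ref{eq:max}) gives
$$
   \|\bar v\|\le E:=C(k,N)\,(1+X_{k-1}).
$$

On a ball $B$ disjoint from $F$, each $\partial_jv$ stays in an interval of
length $1/N$. The supremum $v_B$ of the tangents at the points of $B$ agrees
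with $v$ on $B$. It is the sum of a linear function with gradient in $[-1,1]^k$
and a member of $N^{-1}\mathcal C_k$. So $\|v_B\|\le\sqrt k+X_k/N$. Lemma
\ref{lemma:glue} applies to $u=v-\bar v$, which equals $v_B-\bar v$ on $B$.
Taking the supremum over $v$ we obtain
$$
   X_k\le E+C\big(\sqrt k+X_k/N+E\big).
$$
Here $C$ is the constant of that lemma, and does not depend on $N$. Choose
$N\ge2C$. As $X_k$ is finite, we get $X_k\le2E+2C(\sqrt k+E)$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We first treat convex surfaces whose normals are close to $\one$. Write points
of $\R^n$ as $x=(x_1,y)$ with $y=(x_2,\dots,x_n)$.

\begin{lemma}\label{lemma:flat}
For every $n\ge2$ there is an $\eps>0$ with the following property. Let $\Psi$
be a concave function on $\R^{n-1}$ whose one-sided partial derivatives lie in
$[1-\eps,1+\eps]$. Then there is a DR function on $\R^n$, with slopes in
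$[0,4]$, all of whose drops are at least one on $\{x_1+\Psi(y)=0\}$.
\end{lemma}
\begin{proof}
The surface is $z+v(y)=0$, where $z=x_1+\dots+x_n$ and
$v\in-\eps\,\mathcal C_{n-1}$. By Theorem \ref{thm:atoms}, $v$ is a limit of
finite sums $\sum\lambda_lg_l$ of atoms, with $\lambda_l\ge0$ and
$\sum\lambda_l=\lambda=\eps A_{n-1}$. By Claim \ref{claim:basic}(d) it is enough
to construct the function when $v$ is such a sum. Concavity will not be used any
more. We choose $\eps$ so that $\lambda$ is below a small absolute constant.

Pick $\delta>0$ such that $\delta|\nabla^2g_l|\le1$ for all $l$, and put
$t_l=\frac14\sqrt{g_l^2+\delta^2}$. Differentiation shows that $t=t_l$ satisfies
\begin{equation}\label{eq:t}
   t>0,\qquad|\nabla t|\le1/4,\qquad t\,|\nabla^2t|\le1/8.
\end{equation}
Also $|g_l|\le4t_l$ and $t_l|\nabla^2g_l|\le1/2$.

The surface will be the zero set of a function $G$ in which each atom acts only
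within distance about $t_l$ of the surface. As with the regularized distance of
\cite{lieberman}, we define $G$ implicitly. Fix a smooth $\chi$ supported in
$[-\frac12,\frac12]$ with $\chi(0)=1$, and let
$$
   U(y,s)=\sum_l\lambda_l\,g_l(y)\,\chi\big(s/t_l(y)\big).
$$
By the above estimates, the first derivatives of $g_l\chi(s/t_l)$ are $O(1)$.
Its second derivatives are $O(1/t_l)$, and vanish when $|s|>t_l/2$. The implied
constants are absolute. For small $\lambda$ the equation
$$
   z=G-U(y,G)
$$
therefore determines a $C^2$ function $G$ on $\R^n$, and $G=0$ exactly when
$z+v(y)=0$. Using the subscripts $i,j,s$ for partial derivatives,
\begin{align*}
 (1-U_s)G_i&=1+U_i,\\
 (1-U_s)G_{ij}&=U_{ij}+U_{is}G_j+U_{js}G_i+U_{ss}G_iG_j.
\end{align*}
Thus, for small $\lambda$ and an absolute constant $C_0$,
\begin{equation}\label{eq:G}
   3/4\le G_i\le5/4,\qquad|G_{ij}|\le C_0\,\omega,
\end{equation}
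where $\omega(x)$ is the sum of $\lambda_l/t_l(y)$ over those $l$ for which
$|G(x)|\le t_l(y)/2$.

The function $\min(G,0)$ has the right drops up to a constant factor, but its
second derivatives may be positive. We correct it by adding smoothed copies of
itself. Let $\pi(\sigma)=\frac34\max(1-\sigma^2,0)$, a probability density, and
$$
   H(s)=\int\min(s-\sigma,0)\,\pi(\sigma)\,d\sigma.
$$
Then $0\le H'\le1$ and $H''=-\pi$, while
$$
   H(s)-sH'(s)=-\int_s^\infty\sigma\pi(\sigma)\,d\sigma
$$
has absolute value at most $\pi(s)/4$. For a function $t(y)$ satisfying
(\ref{eq:t}), put $B[t]=tH(G/t)$. With $s=G/t$,
\begin{align*}
 \partial_iB[t]&=\int_s^\infty(G_i-\sigma\,\partial_it)\,\pi(\sigma)\,d\sigma,\\
 \partial_i\partial_jB[t]&=H'(s)G_{ij}+\big(H(s)-sH'(s)\big)\partial_i\partial_jt\\
 &\qquad-\frac{\pi(s)}t(G_i-s\,\partial_it)(G_j-s\,\partial_jt).
\end{align*}
For $|\sigma|\le1$ we have $\frac12\le G_i-\sigma\,\partial_it\le\frac32$. Hence
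$0\le\partial_iB[t]\le\frac32$, and
$$
  \partial_i\partial_jB[t]\le C_0\omega+\frac{\pi(s)}{32t}-\frac{\pi(s)}{4t}
  =C_0\omega-\frac{7\pi(s)}{32t}.
$$
The subtracted term is non-negative, and it is at least $1/(10t)$ when
$|G|\le t/2$.

Assume $20C_0\lambda\le1$. For a constant $\tau>0$ define
$$
   f^\tau=B[\tau]+20C_0\sum_l\lambda_lB[t_l].
$$
Its slopes are in $[0,3]$, and for all $i,j$
$$
  \partial_i\partial_jf^\tau\le(1+20C_0\lambda)\,C_0\omega-2C_0\omega\le0.
$$
So $f^\tau$ is DR. As $\tau\to+0$, $B[\tau]$ converges uniformly to $\min(G,0)$.
The limit $f^0$ is a DR function with slopes in $[0,3]$, and it differs from
$\min(G,0)$ by a $C^2$ function. Therefore $\Delta_if^0=G_i\ge3/4$ on $\{G=0\}$,
and $\frac43f^0$ is the required function.
\end{proof}

A general convex surface is handled by sorting its normals into classes. The
statement below needs no smoothness.

\begin{theorem}\label{thm:upper}
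For every $n\ge2$ there is a constant $C_n$ such that the following holds for
all $R\ge1$. Let $T\subseteq\R^n$, and suppose that each $x\in T$ has a vector
$a(x)\in[1,R]^n$ with $a(x)\cdot(x'-x)\ge0$ for all $x'\in T$. Then there is a
DR function on $\R^n$ with slopes in $[0,M]$, where
$$
   M=C_nR\,(1+\ln R)^{n-2},
$$
all of whose drops are at least one on $T$. The same is true if the inequality
is reversed for all $x,x'\in T$.

In particular, every convex or concave s-surface $S\subseteq\Orth^n$ satisfies
$$
   \OPT(S)\le C_nR(S)\,\big(1+\ln R(S)\big)^{n-2}.
$$
\end{theorem}
\begin{proof}
Scale each $a(x)$ so that its smallest coordinate is one. Take $\eps$ from Lemma
\ref{lemma:flat}, and let $q=1+\eps$ and $L=\lfloor\log_qR\rfloor$. The
\emph{type} of $x\in T$ is the vector $m$ with
$m_i=\lfloor\log_qa_i(x)\rfloor$. It belongs to $\{0,\dots,L\}^n$, and has a
zero coordinate.

Fix a type $m$ which occurs, and use the coordinates $\xi_i=q^{m_i}x_i$. In these
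coordinates the vectors $a(x)$ of type $m$ become vectors in $[1,q)^n$. The
corresponding supporting half-spaces have the form
$\xi_1+\ell_x(\xi_2,\dots,\xi_n)\ge0$, with $\ell_x$ affine and having linear
coefficients in $[1-\eps,1+\eps]$. They all contain $T$, so $\Psi=\inf\ell_x$ is
a finite concave function, and every point of type $m$ lies on
$\{\xi_1+\Psi=0\}$.

Apply Lemma \ref{lemma:flat} and return to the original coordinates. We get a DR
function $f^m$ whose $i$-th partial derivatives lie in $[0,4q^{m_i}]$, and for
which $\Delta_if^m\ge q^{m_i}\ge1$ at the points of type $m$. Drops are
non-negative, so $f=\sum_mf^m$ has all drops at least one on $T$.

It remains to bound $\sum_mq^{m_i}$. For each $j\ne i$, the types with $m_j=0$
contribute at most $(L+1)^{n-2}\sum_{r=0}^Lq^r$. The types with $m_i=0$
contribute at most $(L+1)^{n-1}$, which is no larger. Hence the slopes of $f$
are at most
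$$
   4n\,(L+1)^{n-2}\,\frac{qR}{q-1}\le C_nR\,(1+\ln R)^{n-2}.
$$

If the inequality is reversed, construct $f$ for the set $-T$ and take
$f(-x)+M\sum_ix_i$. This is the continuous form of polymatroid duality. By Claim
\ref{claim:basic}(c) the new function is DR and has the required drops, and its
slopes are again in $[0,M]$. For the last statement, let $T$ be the set of inner
points of $S$ and use Claim \ref{claim:basic}(a).
\end{proof}

\section{Multipartite access structures}\label{sec:discrete}

In an $n$-partite access structure $\Gamma$ the participants form $n$ groups.
Whether a coalition is qualified depends only on the vector $x$ counting its
members in each group. The empty coalition is assumed to be unqualified. Call
$\Gamma$ \emph{$R$-convex} if, for some finite list of conditions
$a\cdot x\ge c$ with $a\in[1,R]^n$, the qualified vectors are those satisfying
all the conditions. Call it \emph{$R$-concave} if they are those satisfying at
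least one.

We recall the linear program for the Shannon bound $\kappa(\Gamma)$; see
\cite{FMPV,CMP} for the bipartite case. Normalize the entropy of the secret to
one, and average over the permutations within the groups. The entropy of the
shares of a coalition becomes a function $h(x)$. Adding the secret increases it
by one at unqualified vectors, and leaves it unchanged at qualified ones. With
$D_ih(x)=h(x+e_i)-h(x)$, the Shannon inequalities reduce to $h(0)=0$ and the
following, for all $i,j$, including $i=j$:
\begin{itemize}
\item[(i)] $D_ih(x)\ge0$, and $D_ih(x)\ge1$ if $x$ is unqualified and $x+e_i$ is
qualified;
\item[(ii)] $D_iD_jh(x)\le0$, and $D_iD_jh(x)\le-1$ if $x$ is unqualified and
both $x+e_i$ and $x+e_j$ are qualified.
\end{itemize}
The minimum of $\max_ih(e_i)$ under these constraints is $\kappa(\Gamma)$. In
every perfect scheme for $\Gamma$, some share has at least $\kappa(\Gamma)$ times
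the entropy of the secret.

\begin{theorem}\label{thm:discrete}
\begin{itemize}
\item[\upshape(a)] For $n\ge2$ and $R\ge1$, every $R$-convex or $R$-concave
$n$-partite structure satisfies
$$
  \kappa(\Gamma)\le4\cdot3^nC_nR\,(1+\ln R)^{n-2},
$$
whatever the number of participants and of conditions.
\item[\upshape(b)] For $n\ge3$, $R>1$ and $M<\Lambda_n(R)$ there is an $R$-convex
$n$-partite structure, and also an $R$-concave one, with $\kappa(\Gamma)\ge M$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $T\subseteq\R^n$ be the zero set of the minimum, respectively maximum,
of the functions $a\cdot x-c$. Theorem \ref{thm:upper} applies to $T$; let $f$
be the resulting function. Put
$$
   h(x)=4\sum_{v\in\{-1/2,\,0,\,1/2\}^n}\big(f(x+v)-f(v)\big).
$$
Then $h(e_i)$ obeys the stated bound, and each summand satisfies the weak
inequalities in (i) and (ii). Suppose $x$ is unqualified and $x+e_i$ is
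qualified. Then $P=x+\alpha e_i\in T$ for some $0<\alpha\le1$. As $f_i^-\ge1$ at
all points $\le P$, the summand with $v=-e_i/2$ gives the strong form of (i).

For (ii), observe that for every $x'$ and $j$, $-D_iD_jf(x')$ equals
$$
   \int_0^1\big(f_i^-(x'+se_i)-f_i^+(x'+se_i+e_j)\big)\,ds.
$$
The integrand is non-negative, and it is at least one whenever the segment
joining its two arguments meets $T$. If $j=i$ and $x'=x-e_i/2$, this happens on
a set of measure at least $1/2$.

If $j\ne i$, choose $\sigma\in\{-\frac12,0,\frac12\}$ with
$\frac14\le\alpha-\sigma\le\frac34$, and let $x'=x+\sigma e_i-e_j/2$. The point
$P$ lies in the square $x'+[0,1]e_i+[0,1]e_j$, at distance at least $1/4$ from
its sides. In the plane of this square $T$ is a continuous decreasing curve.
Followed from $P$ in the direction of increasing $x_i$, it leaves the square
through the right side or through the bottom. In the first case the integral is
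at least $1/4$. In the second case the same holds with $i$ and $j$ exchanged.
Either way $D_iD_jf(x')\le-1/4$, which gives the strong form of (ii).

(b) Take $\Phi$ and $Z$ from Section \ref{sec:lower}, and let $\Gamma_t$ have $n$
groups of size $2t$. In the convex case $x$ is qualified if
$\Phi(x-t\one)\ge0$, and in the concave case if $\Phi(t\one-x)\le0$. The function
$R\Phi$ is a minimum of linear functions with coefficients in $[1,R]$, and on a
finite set finitely many of them suffice. So $\Gamma_t$ is $R$-convex or
$R$-concave, respectively.

Suppose $\kappa(\Gamma_t)<M$ for all $t$, witnessed by $h_t$. Then
$0\le D_ih_t\le M$. Along a subsequence the functions
$h_t(\lfloor tx\rfloor)/t$ converge uniformly on $(0,2)^n$ to a DR function $f$
with slopes in $[0,M]$.

Let $x$ be a point of $\one\pm Z$ in this box, with the sign $+$ in the convex
case, and let $z=\lfloor tx\rfloor$. Then $|\Phi(\pm(z-t\one))|\le n$, and a step
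in direction $i$ changes $\Phi$ by at least $1/R$. So the last unqualified point
on the line $z+\mathbb Ze_i$ is within $nR+1$ steps of $z$, and there
$D_iD_ih_t\le-1$. For small $\eta>0$, large $t$ and $K=\lfloor t\eta\rfloor$,
summing the second differences gives
$$
  2h_t(z)-h_t(z+Ke_i)-h_t(z-Ke_i)\ge K-nR-2.
$$
In the limit the quotient (\ref{eq:quot}) is at least one, so
$\Delta_if(x)\ge1$. Lemma \ref{lemma:cone}, applied to $f(\one\pm x)$, now gives
a drop of at least $\Lambda_n(R)>M$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In every fixed dimension, the ratio of the normals determines the cost of a
convex or concave s-surface up to a polylogarithmic factor. The exact equality
found in \cite{C} is special to the plane. In dimension three, Theorems
\ref{thm:lower} and \ref{thm:upper} place $W_3(R)/R$ between $2R/(R+1)$ and
$C_3(1+\ln R)$.
\begin{problem}
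Decide whether $W_3(R)=O(R)$.
\end{problem}
\noindent
For $n\ge4$ a power of the logarithm is necessary, but our two exponents differ
by a factor of about two.
\begin{problem}
Find the order of $W_n(R)/R$ as $R\to\infty$. In particular, where does
$W_4(R)/R$ lie between $\ln R$ and $\ln^2R$?
\end{problem}
\noindent
The constant $C_n$ comes from the induction in Theorem \ref{thm:atoms}, and no
attempt was made to keep it small.
\begin{problem}
For fixed $R>1$, is $W_n(R)$ at most exponential in $n$, matching the lower
bound?
\end{problem}
\noindent
Part (b) of Theorem \ref{thm:discrete} bounds the share size of actual schemes
from below. Part (a) only limits what Shannon inequalities can prove, and does
not construct a scheme.
\begin{problem}
Does every $R$-convex $n$-partite access structure have a perfect scheme whose
information ratio is bounded in terms of $n$ and $R$ alone?
\end{problem}

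\end{document}
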